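# A zero–one law for variable selection in penalized quantile regression tuned by validation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adaptive LASSO; Check loss; Cross-validation; Model selection; SCAD

## Abstract

We ask whether penalized linear quantile regression recovers the true model when its penalty parameter minimizes the validation check loss and the validation fraction tends to one. Existing consistency results assume that this parameter has a suitable rate. We drop that assumption and compute the limiting probability of correct selection in fixed dimension. For the adaptive LASSO it is exactly 1/2. For SCAD with constant $a$, strong signals, standardized uncorrelated covariates and homoscedastic errors, it is one or zero according as the error density at the quantile is below or above $1/(a+1)$. A Gaussian formula covers correlated designs and heteroscedastic errors. We also show that a coarser grid of penalty parameters restores consistency, and we find the sharp threshold for its spacing.

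## 1. Introduction

Shao (1993) showed that cross-validation identifies a linear model when the training size $n_c$ is negligible relative to the validation size $n_v$. Kim et al. (2025) carried this principle to quantile regression with the check loss $\rho_q(u)=u\{q-I(u<0)\}$. They included the SCAD penalty (Fan and Li, 2001) and the adaptive LASSO (Zou, 2006). For these penalties they assume, following Wu and Liu (2009), that the selected parameter has a suitable rate. For SCAD the assumption is $\lambda\to0$ and $\sqrt{n_c}\lambda\to\infty$. Does the minimizer of the validation score have this rate, and how often does it give the true model?

Related consistency results leave this open. Feng and Yu (2019) validate unpenalized refits, and Bousselmi and Ciuperca (2026) validate expectile models at a prescribed penalty. For squared error, tuning by prediction is known to fail with positive probability. This was shown for the LASSO by Leng et al. (2006) and Lyu et al. (2024), and for SCAD with generalized cross-validation by Wang et al. (2007). Jung et al. (2021) observed overfitting by check-loss validation empirically.

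Our main contribution is the exact limiting probability of correct selection when $n_v/n\to1$ (Theorem 3.3). For SCAD it can be zero, although the solution path contains the true model with probability tending to one. The cause is the roughness of the quantile regression path just after the first false variable enters, which no amount of validation data removes. Theorem 3.5 determines how coarse a grid must be to step over this part of the path.

## 2. Penalized quantile regression near the oracle fit

We work with the model
$$y_i=x_i'\beta_q+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the dimension $p$ is fixed and $x_{i1}=1$. The intercept is unpenalized and belongs to every model. The true model $M^*=S=\{1,\dots,s\}$ consists of the intercept and the nonzero slopes, with $2\le s<p$. Put $T=\{s+1,\dots,p\}$. The first $m=n_c$ observations are used for training and the rest form the validation set $\mathcal V$. Write $\sigma=(n_c/n_v)^{1/2}$.

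Let $\hat\beta(\lambda)$ be any measurable choice of global minimizer of
$$\sum_{i\le m}\rho_q(y_i-x_i'\beta)+m\,\mathrm{pen}_\lambda(\beta).\tag{2}$$
For SCAD, $\mathrm{pen}_\lambda(\beta)=\sum_{j\ge2}p_\lambda(|\beta_j|)$, where $a>2$, $p_\lambda(0)=0$ and
$$p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}.$$
For the adaptive LASSO, $\mathrm{pen}_\lambda(\beta)=\lambda\sum_{j\ge2}w_j|\beta_j|$, where $w_j=1/(|\tilde\beta_j|^\gamma+e_n)$ and $\tilde\beta$ is an unpenalized training fit. For SCAD we set $w_j=1$ and $\gamma=0$. The validation score is
$$CVS(\beta)=n_v^{-1}\sum_{i\in\mathcal V}\rho_q(y_i-x_i'\beta).$$

Let $f(\cdot|x)$ be the conditional error density, and define
$$\Sigma_0=E(xx'),\quad \Sigma_1=E\{f(0|x)xx'\},\quad A=\Sigma_{1,SS},\quad H=\Sigma_{1,TT}-\Sigma_{1,TS}A^{-1}\Sigma_{1,ST}.$$
The following conditions hold throughout.

- **(C1)** The pairs $(x_i,\epsilon_i)$ are i.i.d., $x$ is bounded, and $P(\epsilon\le0|x)=q$. The density $f(\cdot|x)$ is bounded and Lipschitz, uniformly in $x$.
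- **(C2)** $n_c\to\infty$ and $n_v/n\to1$.
- **(C3)** $\Sigma_1$ is positive definite.
- **(C4)** (SCAD) $(a+1)H_{jj}\ne1$ for all $j\in T$.
- **(C5)** (Adaptive LASSO) $\gamma\ge1$, $e_n>0$ and $n_c^{\gamma/2}e_n\to0$.

Let $\beta^\circ$ be the oracle fit, that is, the unpenalized training fit with $\beta^\circ_T=0$. If there are several, take the lexicographically smallest. Put $r_i=y_i-x_i'\beta^\circ$ and $\psi(u)=q-I(u<0)$. We measure departures from $\beta^\circ$ in units of $1/m$:
$$\Psi(\delta)=\sum_{i\le m}x_i\psi(r_i-x_i'\delta/m),\qquad D(\delta)=m^{3/2}\{CVS(\beta^\circ+\delta/m)-CVS(\beta^\circ)\}.$$
Set
$$U=\Psi(0),\quad G_n=\sqrt m(\beta^\circ-\beta_q)_S,\quad Z_n=U_T/\sqrt m,\quad W_n=n_v^{-1/2}\sum_{i\in\mathcal V}x_i\psi(\epsilon_i).$$
By first-order theory, $(G_n,Z_n)$ converges in law to the nondegenerate normal vector
$$(G,Z)=(A^{-1}\zeta_S,\ \zeta_T-\Sigma_{1,TS}A^{-1}\zeta_S),\qquad \zeta\sim N(0,q(1-q)\Sigma_0).$$

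Let $\mathcal F$ be generated by the training covariates, $\beta^\circ$, and the signs (in $\{-1,0,1\}$) of the training residuals. Define
$$\chi_i(\delta)=I(r_i<x_i'\delta/m)-I(r_i<0),\qquad \Delta(\delta)=\sum_{i\le m}x_i[\chi_i(\delta)-E\{\chi_i(\delta)|\mathcal F\}].$$
This is a local version of the remainder studied by Bahadur (1966) and Kiefer (1967). Lemma 2.1 bounds it and expands the validation score.

**Lemma 2.1.** *For every $K$, uniformly in $\|\delta\|\le K\sqrt m$,*
$$\Psi(\delta)=U-\Sigma_1\delta-\Delta(\delta)+O_p(1),\tag{3}$$
$$D(\delta)=G_n'(\Sigma_1\delta)_S+\frac{\delta'\Sigma_1\delta}{2\sqrt m}-\sigma\delta'\{W_n+o_p(1)\}+O_p(1).\tag{4}$$
*For every deterministic sequence $h\ge1$,*
$$\sup_\delta\frac{\|\Delta(\delta)\|}{(h+\|\delta\|)^{3/4}}=O_p(h^{-1/4}).\tag{5}$$

Lemma 2.2 shows that the remainder has asymptotically independent values at separated scales.

**Lemma 2.2.** *Let $v,k_1,\dots,k_J$ be $\mathcal F$-measurable, with $v$ in a fixed finite set of nonzero vectors. Suppose that $k_1\to\infty$, $k_{l+1}/k_l\to\infty$ and $k_J/\sqrt m\to0$ in probability. Put $\xi_l=k_l^{-1/2}G_n'\Delta_S(k_lv)$.*

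*There is an $\mathcal F$-measurable $V_n$, bounded away from $0$ and $\infty$ in probability, such that the conditional law of $V_n^{-1/2}(\xi_1,\dots,\xi_J)$ given $\mathcal F$ tends in probability to $N(0,I_J)$. If $\delta=k_lv+O_p(k_l^{3/4})$, then $\Delta(\delta)=\Delta(k_lv)+o_p(\sqrt{k_l})$. Both statements remain true if $\mathcal F$ is enlarged by a variable independent of the data.*

For SCAD, the first false variables may enter with a jump. That the shape of a SCAD problem depends on the curvature of the loss is familiar (Breheny and Huang, 2011). To quantify the effect, define for $t,z\in\mathbb R^T$
$$Q(t;z,l)=\tfrac12t'Ht-z't+\sum_{j\in T}p_l(|t_j|),\qquad Q_*(z)=\min_tQ(t;z,\|z\|_\infty).$$
The jump set is $\mathcal J=\{z:Q_*(z)<0\}$, and the jump probability is
$$\pi=P(Z\in\mathcal J).$$

**Lemma 2.3.** *The set $\mathcal J$ is an open symmetric cone whose boundary is Lebesgue null. For almost every $z\notin\mathcal J$, zero is the only minimizer of $Q(\cdot;z,\|z\|_\infty)$. Moreover, $\pi=1$ if and only if $(a+1)\max_jH_{jj}<1$. If all eigenvalues of $H$ exceed $1/(a+1)$, then $\pi=0$.*

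## 3. Variable selection by validation

Let $\hat\lambda$ minimize $CVS(\hat\beta(\lambda))$ over a set $\Lambda$. An error of $n_c^{-2}$ in the minimum is allowed, so attainment is not an issue. Let $\hat M$ be the model given by $\hat\beta(\hat\lambda)$. We consider the whole path, $\Lambda=(0,\infty)$, and the geometric grids
$$\Lambda=\{\exp(\eta(i+\omega)):i\in\mathbb Z\},\qquad n_c^{-1/2}\ll\eta\le1.\tag{6}$$
Here $u_n\ll u_n'$ means $u_n/u_n'\to0$. The offset $\omega$ is uniform on $[0,1]$ and independent of the data.

SCAD begins to shrink a true coefficient near $\lambda_0=b/a$, where $b=\min_{2\le j\le s}|\beta_{q,j}|$. Let $j_0$ attain this minimum, and put $R(\beta)=E\{\rho_q(y-x'\beta)-\rho_q(\epsilon)\}$. For SCAD on the whole path, and only there, we assume one of the following.

- **(D1)** $\beta_q$ is not a global minimizer of $R+\mathrm{pen}_{\lambda_0}$.
- **(D2)** $\beta_q$ is its only global minimizer, $j_0$ is unique, and $(A^{-1})_{j_0j_0}<a-1$.

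Condition (D1) holds for strong signals. Setting the $j_0$th coefficient to zero saves $(a+1)b^2/(2a^2)$ in penalty and costs at most $bE|x_{j_0}|$ in risk, so it suffices that
$$b>2a^2E|x_{j_0}|/(a+1).\tag{7}$$
If $\beta_q$ is a global minimizer, the second-order condition forces $(A^{-1})_{j_0j_0}\le a-1$. Thus (D1) and (D2) omit only ties and boundary cases.

The penalty on the true coefficients has a limiting gradient direction $\nu\in\mathbb R^s$. Under (D2), its only nonzero entry is $\nu_{j_0}=\operatorname{sgn}\beta_{q,j_0}$. For the adaptive LASSO, $\nu_1=0$ and $\nu_j=|\beta_{q,j}|^{-\gamma}\operatorname{sgn}\beta_{q,j}$ for $j\ge2$. We define an event $B_n$, on which shrinkage does not help, and an event $C_n$, on which there is no jump.

| Setting | $B_n$ | $C_n$ | $\pi_0=\lim P(B_n\cap C_n)$ |
|---|---|---|---|
| SCAD on a grid, or on the whole path under (D1) | sure event | $Z_n\notin\mathcal J$ | $1-\pi$ |
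| SCAD on the whole path under (D2) | $G_n'\nu<0$ | $Z_n\notin\mathcal J$ | $(1-\pi)/2$ |
| Adaptive LASSO | $G_n'\nu<0$ | sure event | $1/2$ |

The last column follows from Lemma 2.3, because $(G,Z)$ and $(-G,-Z)$ have the same law.

Below, $\lambda$ may be any random sequence. Write $\delta(\lambda)=m\{\hat\beta(\lambda)-\beta^\circ\}$ and $D_\lambda=D(\delta(\lambda))$. Call the fit *local* if $\delta(\lambda)=O_p(\sqrt m)$, and *over-specified* if its model strictly contains $M^*$. A statement made *on* an event may fail on a subset whose probability tends to zero, and its stochastic orders refer to that event only.

Lemma 3.1 excludes under-specified models and describes what shrinkage can gain.

**Lemma 3.1.**

1. *$D_{\hat\lambda}\le O_p(1)$, and the selected fit is local. In particular, $P(\hat M\supseteq M^*)\to1$.*
2. *On $B_n$, a local fit with $\lambda\in\Lambda$ and model $M^*$ satisfies $D_\lambda\ge-O_p(1)$.*
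3. *On $B_n^c$, $D_{\hat\lambda}/\sqrt m\le-c(G_n'\nu)^2+o_p(1)$ for a constant $c>0$.*

Let $j^*\in T$ maximize $g_j(Z_n)$, where $g_j(z)=|z_j|\,|(H^{-1}z)_j|^\gamma$. Put $H_*=H_{j^*j^*}$ and
$$k(\lambda)=|U_{j^*}|-m\lambda w_{j^*}.$$
This measures how far $\lambda$ lies below the entry point of variable $j^*$. Let $v$ be the vector supported on $S\cup\{j^*\}$ with $(\Sigma_1v)_S=0$ and $(\Sigma_1v)_{j^*}=\operatorname{sgn}U_{j^*}$. Then $v_{j^*}=\operatorname{sgn}(U_{j^*})/H_*$ and $v'\Sigma_1v=1/H_*$. Lemma 3.2 treats over-specified models.

**Lemma 3.2.**

1. *On $\{\hat M\ne M^*\}$, the event $B_n\cap C_n$ occurs and $\hat M=M^*\cup\{j^*\}$. There, $\hat k=k(\hat\lambda)$ satisfies $-O_p(1)\le\hat k\le o_p(\sqrt m)$ and $\delta(\hat\lambda)=O_p(1+|\hat k|)$.*
2. *On $C_n$, suppose that $k=k(\lambda)\to\infty$ in probability and $k=o_p(\sqrt m)$. Then $\delta(\lambda)=kv+O_p(k^{3/4})$ and*
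$$D_\lambda=-G_n'\Delta_S(\delta(\lambda))-\sigma k\{v'W_n+o_p(1)\}+\frac{k^2\{1+o_p(1)\}}{2H_*\sqrt m}+O_p(1).\tag{8}$$

The first three terms of (8) have orders $\sqrt k$, $\sigma k$ and $k^2/\sqrt m$. They are the roughness of the training path, the validation noise, and the cost of the false variable. The first dominates when $1\ll k\ll\min(m^{1/3},\sigma^{-2})$. Condition (C2) makes this range contain arbitrarily many separated scales, and each gives a new chance to beat the oracle fit.

### 3.1. Search over the whole path

**Theorem 3.3.** *Under (C1)–(C5), with $\Lambda=(0,\infty)$,*
$$\lim_{n\to\infty}P(\hat M=M^*)=\begin{cases}\pi&\text{for SCAD under (D1)},\\ (1+\pi)/2&\text{for SCAD under (D2)},\\ 1/2&\text{for the adaptive LASSO}.\end{cases}$$
*Under either (D1) or (D2), SCAD is therefore consistent if and only if $(a+1)\max_jH_{jj}<1$. Under (D1), the limit is zero whenever all eigenvalues of $H$ exceed $1/(a+1)$.*

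The same proof applies when $CVS$ is replaced by the true risk $R$, with $\sigma=0$. The next result describes the failure, for both kinds of search.

**Corollary 3.4.** *On $\{\hat M\ne M^*\}$, we have $\hat\lambda=O_p(n_c^{-(1+\gamma)/2})$, and the only false variable has coefficient $O_p(n_c^{-2/3}+n_v^{-1/2})$. Hence deleting the selected slopes of absolute value below $n_c^{-1/2}$ recovers $M^*$ with probability tending to one.*

For SCAD, the rate condition $\sqrt{n_c}\lambda\to\infty$ of Kim et al. (2025) thus fails for the minimizer over the whole path whenever $\pi<1$.

### 3.2. Search over a grid

**Theorem 3.5.** *Assume (C1)–(C5), and let $\Lambda$ be the grid (6). Put $\pi_0=1-\pi$ for SCAD and $\pi_0=1/2$ for the adaptive LASSO. Then*
$$\lim_{n\to\infty}P(\hat M\ne M^*)=\begin{cases}\pi_0&\text{if }\eta\ll\min(n_c^{-1/6},\,n_vn_c^{-3/2}),\\ \pi_0/2&\text{if }n_vn_c^{-3/2}\ll\eta\ll(n_c/n_v)^{1/2},\\ 0&\text{if }\eta\gg n_c^{-1/6}+(n_c/n_v)^{1/2}.\end{cases}$$
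*If $\pi_0>0$, the last condition is necessary as well as sufficient for consistency.*

When $n_v\ge n_c^{4/3}$, the middle regime is empty and the transition occurs at spacing $n_c^{-1/6}$.

## 4. An example

Let the nonconstant covariates be bounded, centered and uncorrelated, with unit variances. Let the errors be independent of them, with density $f_0$ at zero. Then $H=f_0I$. Take $a=3.7$ and nonzero slopes of absolute value at least 6, so that (7) holds. For SCAD on the whole path,
$$P(\hat M=M^*)\longrightarrow\begin{cases}1&\text{if }f_0<1/4.7,\\0&\text{if }f_0>1/4.7.\end{cases}$$

With standard normal noise, $f_0=\phi(\Phi^{-1}(q))$, and the limit is zero for $q$ between about 0.131 and 0.869. Selection is thus consistent at $q=0.1$, and wrong with probability tending to one at $q=0.2$ and at the median. Multiplying the response by two makes it consistent at every $q$, since $\phi(0)/2<1/4.7$.

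At the median in the original units, the three regimes of Theorem 3.5 give limiting success probabilities $0$, $1/2$ and $1$, from the finest grid to the coarsest.

## 5. Discussion

An oracle penalty and a dominant validation set do not by themselves give consistent selection in quantile regression. The outcome also depends on the resolution of the search and, for SCAD, on the units of the response. The false coefficient is small, so either thresholding or a coarse grid removes it.

Our SCAD results concern global minimizers of (2), and algorithms that return local minimizers need a separate analysis. We have not treated diverging $p$, exponents $\gamma<1$, or the excluded boundary cases. Nor do we obtain a rate in Theorem 3.3. Its proof uses separated scales below $n_c^{1/3}$, so we expect convergence to be slow.

## Appendix A. Proofs

Let $L(\beta)=m^{-1}\sum_{i\le m}\{\rho_q(y_i-x_i'\beta)-\rho_q(\epsilon_i)\}$ and $\zeta_n=m^{-1/2}\sum_{i\le m}x_i\psi(\epsilon_i)$. By (C1), $R$ has a Lipschitz Hessian, equal to $\Sigma_1$ at $\beta_q$. We use three standard facts (Pollard, 1990, 1991; Koenker, 2005, Chapter 4).

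- **(F1)** The normalized empirical process of $x\psi(y-x'\beta)$, $\beta\in\mathbb R^p$, is uniformly $O_p(1)$ and stochastically equicontinuous.
- **(F2)** Uniformly on compact sets, $mL(\beta_q+\theta/\sqrt m)=\theta'\Sigma_1\theta/2-\zeta_n'\theta+o_p(1)$. By convexity, a random $\theta$ at which the left side is at most $O_p(1+\|\theta\|)$ is $O_p(1)$.
- **(F3)** For independent observations $X_i$, not necessarily identically distributed, and a VC class of functions $g$ with envelope $\bar g$,
$$E\sup_g\Big|\sum_i\{g(X_i)-Eg(X_i)\}\Big|\le C\Big\{\sum_iE\bar g(X_i)^2\Big\}^{1/2},$$
where $C$ depends only on the VC index.

Facts (F1) and (F2) give the limit of $(G_n,Z_n)$ stated in Section 2, and also $\sqrt m\tilde\beta_T=H^{-1}Z_n+o_p(1)$.

### A.1. Proof of Lemma 2.1

We first find the law of the residuals given $\mathcal F$, using the basis argument of Koenker and Bassett (1978). With probability tending to one the design has full rank. Then $\beta^\circ$ is an extreme point of the set of oracle minimizers. It therefore interpolates $s$ observations with linearly independent $x_{i,S}$, and almost surely no others.

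Fix the covariates, such a set of $s$ indices, and their responses. These determine the interpolant. It equals $\beta^\circ$ exactly when all directional derivatives of the oracle objective there are nonnegative, and those in lexicographically negative directions are positive. This condition involves the other responses only through their residual signs. Hence, given $\mathcal F$, the other responses are independent, and each has its original conditional law restricted to the observed side of $x_i'\beta^\circ$.

By tightness we may work on $\{\|G_n\|\le K\}$. The two sides then have probabilities $q+O(m^{-1/2})$ and $1-q+O(m^{-1/2})$, so the restricted densities are bounded. For $r_i\ne0$ and $\|\delta\|\le K\sqrt m$,
$$E\{\chi_i(\delta)|\mathcal F\}=\frac{f(0|x_i)}m\left\{\frac{(x_i'\delta)_+I(r_i>0)}{1-q}-\frac{(x_i'\delta)_-I(r_i<0)}q\right\}+O\!\left(\frac{\|\delta\|}{m^{3/2}}\right).\tag{9}$$
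Only $O_p(\sqrt m)$ of the $r_i$ differ in sign from $\epsilon_i$. Replace $r_i$ by $\epsilon_i$ in (9). The leading terms are then i.i.d. and Lipschitz in $\delta/\|\delta\|$, so their averages converge uniformly at rate $m^{-1/2}$. Therefore
$$\sum_ix_iE\{\chi_i(\delta)|\mathcal F\}=\Sigma_1\delta+O_p(1+\|\delta\|/\sqrt m).$$
Since $\Psi(\delta)=U-\sum_i x_i\chi_i(\delta)$, this proves (3).

Let $\delta_0$ and $u>0$ be $\mathcal F$-measurable. For $\|\delta-\delta_0\|\le u$, the difference $\chi_i(\delta)-\chi_i(\delta_0)$ vanishes unless $|r_i-x_i'\delta_0/m|\le Cu/m$. When $r_i\neq0$, this event has conditional probability $O(u/m)$. Terms with $r_i=0$ do not contribute to $\Delta$. Applying (F3) conditionally gives
$$E\Big\{\sup_{\|\delta-\delta_0\|\le u}\|\Delta(\delta)-\Delta(\delta_0)\|\ \Big|\ \mathcal F\Big\}\le C\sqrt u.\tag{10}$$
Take $\delta_0=0$ and $u=2^lh$ for $l\ge0$. The conditional mean of the supremum in (5) is then at most $C\sum_l(2^lh)^{-1/4}$, which proves (5).

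By Taylor's formula, $m^{3/2}\{R(\beta^\circ+\delta/m)-R(\beta^\circ)\}$ equals the first two terms of (4), up to $O_p(\|\delta\|/\sqrt m+\|\delta\|^2/m)$. By (F1) for the validation sample, the gradient of $CVS-R$ is $-n_v^{-1/2}\{W_n+o_p(1)\}$, uniformly on the region considered. Integrating it along the segment gives the third term. ∎

### A.2. Proof of Lemma 2.2

Given $\mathcal F$, the vector $(\xi_1,\dots,\xi_J)$ is a sum of independent centered vectors of size $O_p(k_1^{-1/2})$. Each $\chi_i(k_lv)$ takes only the values $0$ and $\operatorname{sgn}(x_i'v)$. Hence (9) and the law of large numbers give $\operatorname{Var}(\xi_l|\mathcal F)=V_n+o_p(1)$, where
$$V_n=G_n'\Gamma(v)G_n,\qquad \Gamma(u)=E\{f(0|x)|x'u|x_Sx_S'\}.$$
For $l<l'$, the conditional covariance is $O_p(k_l/\sqrt{k_lk_{l'}})=o_p(1)$.

For $u\ne0$, the first diagonal entry of $\Gamma(u)$ is positive, by (C3) and the presence of the intercept. Since $G$ has a density, $G'\Gamma(u)G>0$ almost surely. Thus $V_n$ has the stated bounds, and the conditional Lindeberg theorem applies.

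The second assertion follows from (10) with $\delta_0=k_lv$ and radius $k_l^{4/5}$. Conditioning on a further variable independent of the data changes none of these conditional laws. ∎

### A.3. Proof of Lemma 2.3

Direct calculation gives $|u|-p_1(|u|)\le u^2/\{2(a+1)\}$, with equality at $|u|=a+1$. Put $\varphi_c(u)=cu^2/2-u+p_1(|u|)$. Then
$$\varphi_c(a+1)<0\ \text{ if }(a+1)c<1,\qquad \varphi_c(u)>0\ \text{ for }u\ne0\text{ if }(a+1)c>1.\tag{11}$$

The function $Q_*$ is continuous, even, nonpositive and homogeneous of degree two. It suffices to study it on a face $\{z_j=1,\ |z_i|<1\text{ for }i\ne j\}$. There it is concave, so its zero set is convex and has null boundary within the face. At a point interior to the zero set within the face, every minimizer $t$ has $t_i=0$ for $i\ne j$. Otherwise a small change in $z_i$ would make $Q_*$ negative. Now (11) and (C4) force $t=0$. This proves the first two assertions.

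If $(a+1)\max_jH_{jj}<1$, then (11) gives $Q_*<0$ on every face, so $\pi=1$. If all eigenvalues of $H$ exceed $1/(a+1)$, the opening inequality gives $Q(t;z,1)\ge0$ whenever $\|z\|_\infty=1$, so $\pi=0$.

Finally, suppose that the largest diagonal entry $H_{jj}$ exceeds $1/(a+1)$. Let $z$ be the $j$th column of $H$ divided by $H_{jj}$. It lies in the $j$th face. By the Cauchy–Schwarz inequality, $t'Ht\ge H_{jj}(z't)^2$. By monotonicity and subadditivity, $\sum_ip_1(|t_i|)\ge p_1(|z't|)$. Thus $Q(t;z,1)\ge\varphi_{H_{jj}}(z't)>0$ if $z't\ne0$, and positivity is immediate if $z't=0$ and $t\ne0$.

By coercivity, positivity on $\{\|t\|_\infty\ge1\}$ persists at nearby points of the face. On $\{\|t\|_\infty\le1\}$ the penalty is $\|t\|_1$, so $Q\ge0$ at every point of the face. Hence $\mathcal J^c$ has interior points, and $\pi<1$. ∎

### A.4. Optimality conditions

Almost surely, at most $p$ residuals vanish at any $\beta$. Hence $U_S=O(1)$, and $\delta=\delta(\lambda)$ satisfies
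$$\begin{aligned}\Psi_j(\delta)&=m\,\partial_j\mathrm{pen}_\lambda(\hat\beta)+O(1)&&\text{if }j=1\text{ or }\hat\beta_j\ne0,\\ |\Psi_j(\delta)|&\le m\lambda w_j+O(1)&&\text{for all }j\ge2.\end{aligned}\tag{12}$$
A local fit retains all true variables and has $\Psi(\delta)=O_p(\sqrt m)$. We record four further facts.

**(a)** *The fit is local if $\lambda=o_p(1)$ for SCAD, or if $\lambda=O_p(m^{-1/2})$ for the adaptive LASSO.*

For SCAD the penalty tends to zero uniformly, so $\hat\beta\to\beta_q$ in probability. The true slopes then lie on the flat part of the penalty. Thus $\mathrm{pen}_\lambda(\hat\beta)\ge\mathrm{pen}_\lambda(\beta_q)$, which gives $L(\hat\beta)\le0$. For the adaptive LASSO, comparison with $\beta_q$ gives $mL(\hat\beta)\le O_p(\sqrt m\|\hat\beta-\beta_q\|)$. In both cases (F2) applies.

**(b)** *A local over-specified fit has $\lambda=O_p(m^{-(1+\gamma)/2})$. Every fit with $\lambda$ of this order has $\Psi_S(\delta)=O_p(1)$.*

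By (12), the penalty slope at a false variable is $O_p(m^{-1/2})$. For SCAD, the order of $\lambda$ follows from the formula for $p_\lambda'$ and $\hat\beta_T=O_p(m^{-1/2})$. For the adaptive LASSO, it follows from $1/w_j=O_p(m^{-\gamma/2})$ for $j\in T$. At this order the fit is local by (a). The SCAD gradient then vanishes on $S$, while the adaptive LASSO has $m\lambda=O_p(1)$ because $\gamma\ge1$.

**(c)** *A local fit with $\lambda\in\Lambda$ has $\Psi_S(\delta)=\tau\{\nu+o_p(1)\}+O(1)$, where $0\le\tau=O_p(\sqrt m)$. In the first row of the table, this holds with $\tau=0$ and $\nu=0$.*

For the adaptive LASSO take $\tau=m\lambda$. For SCAD, suppose that the penalty gradient on $S$ is nonzero. Then $a\lambda\ge b-O_p(m^{-1/2})$, and (12) at $j_0$ gives $a\lambda\le b+O_p(m^{-1/2})$. Thus $\lambda=\lambda_0+O_p(m^{-1/2})$.

The grid (6) misses such a window with probability tending to one. Under (D1), some fixed vector has a smaller limiting objective than $\beta_q$ at $\lambda_0$, so a local fit in the window cannot be a global minimizer. Under (D2), only coordinate $j_0$ is affected, and we take $\tau=mp'_\lambda(|\hat\beta_{j_0}|)$.

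**(d)** *If the fit in (c) has model $M^*$, and $\alpha=\nu'A^{-1}\nu$, then*
$$\begin{aligned}\delta_S&=-\tau\{A^{-1}\nu+o_p(1)\}+O_p((1+\tau)^{3/4}),\\ D_\lambda&=-\tau\{G_n'\nu+o_p(1)\}+\frac{\alpha\tau^2}{2\sqrt m}+O_p((1+\tau)^{3/4}).\end{aligned}\tag{13}$$

Indeed, (3) reads $A\delta_S=-\Psi_S(\delta)-\Delta_S(\delta)+O_p(1)$. Using (5) with $h=1$ gives first $\delta=O_p(1+\tau)$ and then the first line. Substitution in (4) gives the second.

### A.5. Proof of Lemma 3.1

Every interval $[u/3,u]$ with $u>0$ meets $\Lambda$.

*Part 1.* For SCAD choose $\lambda\in\Lambda$ of order $m^{-1/4}$. By (a) and (b), the fit is local with model $M^*$. It has $\tau=0$, so $D_\lambda=O_p(1)$.

For the adaptive LASSO choose $m\lambda$ of order $\tau_n$, where $1\ll\tau_n\ll\sqrt m$. Again the model is $M^*$, and (13) gives $D_\lambda=O_p(\tau_n)$. Since $\tau_n$ may diverge arbitrarily slowly, $D_{\hat\lambda}\le O_p(1)$.

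By (4), $D\ge\sqrt m$ on the sphere $\|\delta\|=K\sqrt m$, with limiting probability arbitrarily close to one for large $K$. As $D$ is convex and $D(0)=0$, the same bound holds outside the sphere. The selected fit is therefore local.

*Part 2.* Apply (13). Either $\tau=0$, or $-G_n'\nu$ is positive and bounded away from zero in probability. In the latter case the linear term absorbs the term of order $(1+\tau)^{3/4}$, up to $O_p(1)$.

*Part 3.* Only the last two rows of the table are concerned. Put $c_*=G_n'\nu/\alpha$. By (13), a local fit with model $M^*$ and $c_*/3\le\tau/\sqrt m\le c_*+o_p(1)$ has
$$D_\lambda/\sqrt m\le-\alpha c_*^2/6+o_p(1).$$
It remains to exhibit such a fit. For the adaptive LASSO, choose $\sqrt m\lambda\in[c_*/3,c_*]$ and use (a) and (b).

For SCAD under (D2) we have $\alpha<a-1$. Choose
$$a\lambda=|\beta^\circ_{j_0}|+(a-1-\alpha)c_*/\sqrt m.$$
Then $\lambda\to\lambda_0$ in probability. The convex function $L$ converges to the coercive function $R$ uniformly on compact sets, and the penalty is bounded. So (D2) gives $\hat\beta\to\beta_q$ in probability. By (F1),
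$$\Psi(\delta)/m=-\nabla R(\hat\beta)+O_p(m^{-1/2})=o_p(1).$$
A nonzero false coefficient would have penalty slope $\lambda$, so (12) forces $\hat\beta_T=0$. Put $\theta=\delta_S/\sqrt m$ and $c=\sqrt m\,p_\lambda'(|\hat\beta_{j_0}|)$. The last display, (12) and the formula for $p_\lambda'$ give
$$\theta=-c\{A^{-1}\nu+o_p(1)\}+O_p(1),\qquad (a-1)c=\{(a-1-\alpha)c_*-\nu'\theta\}_+.$$
As $\alpha<a-1$, these imply $c=O_p(1)$, so the fit is local. Now (13) improves the first equation to $\theta=-cA^{-1}\nu+o_p(1)$. Hence $\tau/\sqrt m=c=c_*+o_p(1)$. ∎

### A.6. Proof of Lemma 3.2

*Step 1: the entering variable.* By (C5) and the expansion of $\tilde\beta_T$,
$$m^{(\gamma-1)/2}|U_j|/w_j=g_j(Z_n)+o_p(1),\qquad j\in T.$$
For SCAD this is an identity. The numbers $g_j(Z)$ are almost surely positive and distinct. To see the latter, fix generic values of all coordinates except $z_j$. For $i\ne j$, the ratio $g_j/g_i$ tends to infinity with $z_j$. Its logarithmic derivative is thus a nonzero rational function, so the ratio equals one at only finitely many points. Consequently $j^*$ maximizes $|U_j|/w_j$, with a relative gap bounded away from zero in probability.

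*Step 2: over-specified fits with $\delta=o_p(\sqrt m)$.* For such a fit, $\Psi(\delta)=U+o_p(\sqrt m)$. The inequality in (12) gives
$$m\lambda\ge\{1-o_p(1)\}|U_{j^*}|/w_{j^*}.$$
For SCAD, this places all false coefficients on the linear part of the penalty. If $j\in T$ and $\hat\beta_j\ne0$, the equality in (12) gives $m\lambda=\{1+o_p(1)\}|U_j|/w_j$ and $\operatorname{sgn}\hat\beta_j=\operatorname{sgn}U_j$. By Step 1, $j=j^*$ and $k=k(\lambda)=o_p(\sqrt m)$.

Now (3), (12) and (b) show that $\Sigma_1(\delta-kv)+\Delta(\delta)$ is $O_p(1)$ on the coordinates $S\cup\{j^*\}$. The vector $\delta-kv$ is supported on those coordinates. Using (5) with $h=1$, we obtain
$$\delta=kv+O_p((1+|k|)^{3/4}),\qquad (\Sigma_1\delta)_S=-\Delta_S(\delta)+O_p(1).\tag{14}$$
Since $\delta_{j^*}$ and $v_{j^*}$ have the same sign, $k\ge-O_p(1)$.

*Step 3: the training objective.* Let $\lambda=O_p(m^{-(1+\gamma)/2})$. Let $N(\delta)$ be the value of (2) at $\beta^\circ+\delta/m$ minus its value at $\beta^\circ$. Integrating (3) shows that, for $\delta=O_p(\sqrt m)$ and $t=\delta_T/\sqrt m$,
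$$N(\delta)=\frac{(\Sigma_1\delta)_S'A^{-1}(\Sigma_1\delta)_S}{2m}+Q(t;Z_n,\sqrt m\lambda)+o_p(1)\tag{15}$$
for SCAD. For the adaptive LASSO,
$$N(\delta)=\frac{\delta'\Sigma_1\delta}{2m}+\frac1m\sum_{j\in T}(m\lambda w_j|\delta_j|-U_j\delta_j)+o_p(1).\tag{16}$$

*Step 4: proof of part 1.* On $\{\hat M\ne M^*\}$, the selected fit is local and over-specified. By (b), (3) and (5), $(\Sigma_1\delta)_S=o_p(\sqrt m)$. So (4) gives
$$D_{\hat\lambda}/\sqrt m=t'Ht/2+o_p(1).$$
Part 3 of Lemma 3.1 now excludes $B_n^c$, and part 1 gives $t=o_p(1)$. Thus $\delta=o_p(\sqrt m)$, and Step 2 proves every claim except that $C_n$ occurs.

For SCAD, Step 2 gives $\sqrt m\hat\lambda=\|Z_n\|_\infty+o_p(1)$, and (15) gives $N(\delta(\hat\lambda))=o_p(1)$. Compare this with the vector for which $(\Sigma_1\delta)_S=0$ and $t$ attains $Q_*(Z_n)$. Global optimality yields $Q_*(Z_n)\ge-o_p(1)$. By Lemma 2.3,
$$\lim_{\varepsilon\downarrow0}\limsup_nP\{-\varepsilon<Q_*(Z_n)<0\}\le P(Z\in\partial\mathcal J)=0.$$
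Hence $C_n$ occurs.

*Step 5: proof of part 2.* Here $m\lambda=\{1-o_p(1)\}|U_{j^*}|/w_{j^*}$. So the fit is local by (a), Step 3 applies, and $N(\delta(\lambda))\le0$. For the adaptive LASSO, Step 1 shows that the sum in (16), divided by $m$, is at least $-o_p(1)$. Hence $\delta=o_p(\sqrt m)$.

For SCAD, take any subsequential weak limit $(t_\infty,Z)$ of $(tI(C_n),Z_n)$. By (15), $Q(t_\infty;Z,\|Z\|_\infty)\le0$. Since $\mathcal J^c$ is closed, either $t_\infty=0$ or $Z\notin\mathcal J$. Lemma 2.3 gives $t_\infty=0$ almost surely. Then (15) gives $\delta=o_p(\sqrt m)$ on $C_n$.

If the fitted model were $M^*$, then (b), (3) and (5) would give $\delta=O_p(1)$ and $\Psi(\delta)=U+O_p(1)$. By (12), this would imply $k\le O_p(1)$, a contradiction. The fit is therefore over-specified, and (14) holds. Substituting (14) in (4) proves (8). ∎

### A.7. Proof of Theorem 3.3

By Lemma 3.2, selection is correct on $(B_n\cap C_n)^c$. We show that it is incorrect on $B_n\cap C_n$.

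Fix $J$, and choose deterministic sequences
$$1\ll k_1\ll\dots\ll k_J\ll\min(m^{1/3},\sigma^{-2}).$$
Define $\lambda_l$ by $k(\lambda_l)=k_l$. These parameters are positive with probability tending to one. By (8) and Lemma 2.2, on $C_n$,
$$D_{\lambda_l}/\sqrt{k_l}=-\xi_l+o_p(1),\qquad l=1,\dots,J.$$
The event $\{\max_l\xi_l>0\}$ has probability tending to $1-2^{-J}$, and the maximum is bounded away from zero in probability. On the intersection of this event with $C_n$, therefore, $D_{\hat\lambda}\to-\infty$. On $B_n$, parts 1 and 2 of Lemma 3.1 then exclude $\hat M=M^*$. Hence
$$\limsup_nP(\{\hat M=M^*\}\cap B_n\cap C_n)\le2^{-J}.$$
As $J$ is arbitrary, $P(\hat M\ne M^*)\to\pi_0$. The table and Lemma 2.3 finish the proof. ∎

### A.8. Proof of Corollary 3.4

The order of $\hat\lambda$ follows from (b). Let $h\to\infty$ be deterministic, and consider any part of $\{\hat M\ne M^*\}$ on which $\hat k>0$ and $h/\hat k=O_p(1)$. There (8) applies to $\hat\lambda$, and (5) gives $\Delta(\delta(\hat\lambda))=O_p(\hat kh^{-1/2})$. Dividing $D_{\hat\lambda}\le O_p(1)$ by $\hat k$ yields
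$$\frac{\hat k\{1+o_p(1)\}}{2H_*\sqrt m}\le\sigma\{v'W_n+o_p(1)\}+O_p(h^{-1/2}).\tag{17}$$
Apply this with $h=m^{1/3}$ on $\{\hat k\ge m^{1/3}\}$. Together with $\hat k\ge-O_p(1)$, it gives $\hat k=O_p(m^{1/3}+\sigma\sqrt m)$ on $\{\hat M\ne M^*\}$. By Lemma 3.2, the false coefficient is
$$O_p\{(1+|\hat k|)/m\}=O_p(m^{-2/3}+n_v^{-1/2})=o_p(m^{-1/2}).$$
The true slopes are estimated consistently, so thresholding retains them. ∎

### A.9. Proof of Theorem 3.5

Put $h=\eta\sqrt m\to\infty$. The values of $k(\lambda)$ on the grid are
$$|U_{j^*}|\,[1-\exp\{\eta(i+\omega')\}],\qquad i\in\mathbb Z,$$
where $\omega'$ is the fractional part of $\omega+\eta^{-1}\log(mw_{j^*}/|U_{j^*}|)$. This variable is uniform and independent of the data, and we adjoin it to $\mathcal F$.

Every grid value satisfies $|k|\ge|U_{j^*}|\eta\min(\omega',1-\omega')/2$. Since $\hat k\ge-O_p(1)$ on $\{\hat M\ne M^*\}$, we have $\hat k>0$ and $h/\hat k=O_p(1)$ there. So (17) holds on that event. Also, for deterministic $\kappa$ with $h=O(\kappa)$ and $\kappa\ll\sqrt m$, there is an $\mathcal F$-measurable grid value in $[\kappa,\kappa+O_p(h)]$.

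*Fine grids.* The first condition says that $h\ll\min(m^{1/3},\sigma^{-2})$. We can therefore choose grid values with $h\ll k_1\ll\dots\ll k_J\ll\min(m^{1/3},\sigma^{-2})$ in probability. The proof of Theorem 3.3 then applies.

*Coarse grids.* The third condition gives $\sigma+h^{-1/2}\ll\eta$. Divide (17) by $\eta$. The right side is $o_p(1)$, while the left side is positive and bounded away from zero in probability. Hence $P(\hat M\ne M^*)\to0$.

*Intermediate grids.* The second condition says that $h^{-1/2}\ll\sigma$ and $h\ll\sigma\sqrt m$. By (17), incorrect selection requires $v'W_n\ge-o_p(1)$. Conversely, take a grid value $k\in[h,O_p(h)]$. By (8) and (5), on $C_n$,
$$D_\lambda/(\sigma k)=-v'W_n+o_p(1),\qquad \sigma k\to\infty.$$
By Lemma 3.1, selection is incorrect on $B_n\cap C_n\cap\{v'W_n>0\}$. The vector $W_n$ is independent of the training sample and has a centered nondegenerate normal limit. The error probability therefore tends to $\pi_0/2$.

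*Necessity.* Suppose that $\pi_0>0$ and that $\eta=O(m^{-1/6}+\sigma)$ along a subsequence. Put $\kappa=m^{1/3}+\sigma\sqrt m$, and take a grid value $k\in[\kappa,O_p(\kappa)]$. Considering $\sigma\le m^{-1/6}$ and $\sigma>m^{-1/6}$ separately shows that the $\mathcal F$-measurable variable
$$Y_n=\frac{k^2}{2H_*\sqrt m\,(\sqrt k+\sigma k)}$$
is $O_p(1)$. By (8) and Lemma 2.2 with $J=1$, on $C_n$,
$$D_\lambda/(\sqrt k+\sigma k)\le-\min(\xi_1,v'W_n)+Y_n+o_p(1).$$
Choose $K$ so that the $\mathcal F$-measurable event $B_n\cap C_n\cap\{Y_n\le K,\ V_n\ge1/K\}$ eventually has probability at least $\pi_0/2$. Given $\mathcal F$, the variables $\xi_1$ and $v'W_n$ are independent and asymptotically normal, with variances bounded below on this event. Both therefore exceed $K+1$ with conditional probability bounded away from zero. When they do, $D_{\hat\lambda}\to-\infty$, and Lemma 3.1 shows that selection is incorrect. ∎
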